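\documentclass{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{paralist}

\newcommand{\fotwo}{\mathrm{FO}^2}
\newcommand{\kw}[1]{\mathsf{#1}}
\newcommand{\parentof}{\kw{ParentOf}}
\newcommand{\ancof}{\kw{AncOf}}
\newcommand{\immleftsib}{\kw{LeftSibOf}}
\newcommand{\leftsib}{\kw{LeftOf}}
\newcommand{\expspace}{\kw{EXPSPACE}}
\newcommand{\nexptime}{\kw{NEXPTIME}}
\newcommand{\grow}{\kw{Grow}}
\newcommand{\opt}{\kw{Next}}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}

\title{Controlling the Call Stack for Two-variable Logic on Finite Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Short Proof of EXPSPACE-completeness}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Satisfiability for two-variable first-order logic, $\fotwo$, is
$\nexptime$-complete over arbitrary structures and over words. Over finite
ordered trees, with unary predicates and the child, descendant, next-sibling
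and following-sibling relations, it is known to be $\expspace$-complete.
Earlier proofs of the upper bound shrink models by surgery and then verify an
algorithm that searches for a shrunken model. We give a shorter proof that
needs no surgery. A seven-line nondeterministic recursive procedure generates
exactly the models of a sentence in Scott normal form, and its shortest
successful run uses only an exponential stack. We also prove the lower bound,
for the descendant relation alone when nodes may carry several predicates,
from one initial condition and one axiom scheme.
\end{abstract}

\section{Introduction} \label{sec:intro}

Restricting the class of structures can make a logic harder to analyse.
Satisfiability for the two-variable fragment $\fotwo$ is $\nexptime$-complete
over arbitrary relational structures \cite{GKV} and over words \cite{EVW}.
Over finite ordered trees it is $\expspace$-complete, by a theorem of Benaim,
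Benedikt, Lenhardt and Worrell \cite{BBLW} and of Charatonik, Kiero\'nski and
Mazowiecki \cite{CKM}; the two groups gave a joint account in \cite{joint}.
A sentence can force its tree models to have doubly exponential size, so an
algorithm has to inspect a model piece by piece. The known proofs prepare for
this by cutting parts out of a model and showing that the sentence survives.

Here we give a simpler proof of the same theorem. It has three parts:
\begin{compactitem}
\item a recursive procedure whose successful runs are the depth-first
traversals of models;
\item a count of the argument tuples that can be on its stack together, which
gives the upper bound for the full vocabulary;
\item a lower bound, using only the descendant relation, whose sentence
demands that certain nodes exist and places no other constraint on the tree.
\end{compactitem}

The saving in the upper bound comes from the choice of arguments. The sets of
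labels found above, below and apart from a node change monotonically along a
path. The sets of labels of its children and siblings do not, and we keep
these in local variables. The stack can then hold only exponentially many
distinct tuples. A call nested inside an identical call can be short-circuited,
as in any nondeterministic procedure without side effects or return value, so
this step involves no reasoning about formulas. The algorithm needs no bound on
the number of children. The only results we import are Scott's normal form,
Savitch's theorem and the characterization of $\expspace$ by alternating time.

\myparagraph{Related work}
The upper bound of \cite{BBLW} combines a collapse lemma for subformula types,
the translation of $\fotwo$ into XPath \cite{MdR}, and an algorithm for XPath on
trees of bounded depth. The closest proof to ours, and the simplest earlier one
that we know, is that of \cite{CKM}. It uses a refined normal form, one surgery
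to shorten paths, a second to reduce the outdegree, and an alternating algorithm
with nine local consistency conditions. These last three each need a
correctness argument, where we need a single invariant. Work on extensions of
the logic also shrinks first and searches afterwards \cite{BCK,BC}.

Several of our ingredients are borrowed. The three monotone sets, and the count
that they allow, are central to both \cite{BBLW} and \cite{CKM}. Our views are
the full types of \cite{CKM}, split in two. Children are generated one at a
time in the XPath algorithm of \cite{BBLW}, which adapts \cite{BFG}, and in the
alternating algorithm of \cite{BC}. Bounding a recursion by excluding repeated
calls is familiar from transitive modal logics \cite{Ladner}. Our lower bound,
like those of \cite{Kieronski,BBLW}, simulates an alternating machine using
binary addresses. We combine this with the classical coding of a computation as
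one word governed by a local rule \cite{MS}. Bednarczyk, Kojelis and
Szyma\'nski \cite{BKS} observed that Kiero\'nski's encoding relies only on
transitivity, and the same is true of ours.

\smallskip\noindent{\bf Organization:}
Section~\ref{sec:prelim} fixes notation and states the standard results we use.
Section~\ref{sec:full} contains the whole proof of $\expspace$-completeness.
Section~\ref{sec:schema} derives the accompanying results on depth, outdegree
and schemas, and Section~\ref{sec:conc} concludes.

\section{Logics and Models} \label{sec:prelim}

Trees are finite, nonempty and ordered, with no bound on the number of
children. The \emph{label} of a node is the set of unary predicates that hold
there. Ancestors and descendants are always proper. Two distinct nodes are
\emph{incomparable} if neither is an ancestor of the other.

Formulas of $\fotwo$ use only the variables $x$ and $y$. They may contain unary
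predicates, equality, the parent relation $\parentof$, the immediate left
sibling relation $\immleftsib$, and the respective transitive closures $\ancof$
and $\leftsib$. A list in brackets, as in $\fotwo[\ancof]$, restricts the
navigational relations to those listed.

\begin{proposition}[Scott normal form; see \cite{GKV}] \label{prop:scott}
From an $\fotwo$ sentence $\psi$ one can compute in polynomial time a sentence
\begin{equation} \label{eq:scott}
\varphi \;=\; \forall x \forall y\, \chi(x,y) \;\wedge\;
\bigwedge_{i \in I} \forall x \exists y\, \chi_i(x,y),
\end{equation}
with $\chi$ and all $\chi_i$ quantifier-free, such that a tree satisfies $\psi$
iff some expansion of it by new unary predicates satisfies $\varphi$.
\end{proposition}

To obtain $\varphi$, write $\forall$ as $\neg\exists\neg$ and repeatedly replace
an innermost subformula $\exists y\,\eta$ by $Q(x)$ for a new predicate $Q$,
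adding the conjuncts $\forall x\forall y\,(\eta \to Q(x))$ and
$\forall x\exists y\,(Q(x) \to \eta)$. Treat $\exists x\,\eta$ symmetrically,
and put the quantifier-free formula that remains under $\forall x\forall y$.

We use two facts from complexity theory. Nondeterministic exponential space
equals $\expspace$ \cite{Savitch}. Every language in $\expspace$ is accepted by
a one-tape alternating Turing machine all of whose computations on inputs of
length $n$ halt within $2^{\mathrm{poly}(n)}$ steps \cite{CKS}.

\section{Satisfiability for full $\fotwo$} \label{sec:full}

\myparagraph{Views and summaries}
Fix $\varphi$ of the form (\ref{eq:scott}), and let $N \le 2^{|\varphi|}$ be the
number of labels over its unary predicates. Seen from a node $v$, every node
$w$ is in exactly one of ten \emph{positions}:
\begin{compactitem}
\item $\kw{self}$, if $w=v$;
\item $\kw{parent}$, or $\kw{anc}$ for the remaining ancestors;
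\item $\kw{child}$, or $\kw{desc}$ for the remaining descendants;
\item $\kw{prev}$ for the nearest left sibling, or $\kw{left}$ for the
remaining ones;
\item $\kw{next}$ for the nearest right sibling, or $\kw{right}$ for the
remaining ones;
\item $\kw{other}$, in all other cases.
\end{compactitem}
The truth of a quantifier-free formula $\eta$ at $(v,w)$ depends only on the
label $a$ of $v$, the position $\theta$ of $w$, and the label $b$ of $w$. We
write it as $\eta(a,\theta,b)$.

A \emph{view} is a set of pairs $(\theta,b)$. For a set $X$ of labels,
$\theta(X)$ denotes the view $\{\theta\}\times X$. The \emph{inner view} of $v$
collects the positions and labels of the descendants of $v$. Its \emph{outer
view} does the same for all remaining nodes, including $v$. Given a label $a$
and a set $J \subseteq I$, a view \emph{supports} $(a,J)$ if $\chi(a,\theta,b)$
holds for all of its pairs $(\theta,b)$ and, for each $i \in J$,
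$\chi_i(a,\theta,b)$ holds for one of them. Each witness that $v$ needs is
either below $v$ or not, so a tree satisfies $\varphi$ iff
\begin{quote}
$(\ast)$ every node, with label $a$ say, has a set $J \subseteq I$ such that its
inner view supports $(a,J)$ and its outer view supports $(a,I\setminus J)$.
\end{quote}

The \emph{summary} of a list $(v_1,\dots,v_k)$ of siblings is the triple
$S=(S_1,S_2,S_3)$, where $S_1$ consists of the label of $v_1$, $S_2$ of the
labels of $v_2,\dots,v_k$, and $S_3$ of the labels of the descendants of
$v_1,\dots,v_k$. We write $\overline S=S_1\cup S_2\cup S_3$. The empty list has
summary $\varepsilon=(\emptyset,\emptyset,\emptyset)$. If we prepend a node with
label $b$ whose descendants have label set $C$, the summary becomes
\[
(b,C)\cdot S \;=\; (\{b\},\; S_1\cup S_2,\; C\cup S_3).
\]
We use the same notation for arbitrary triples of sets of labels.

\myparagraph{Upper bound}

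\begin{theorem} \label{thm:upper}
Whether an $\fotwo$ sentence holds in some finite ordered tree can be decided
in exponential space.
\end{theorem}

The algorithm is displayed below. A call $\grow(a,J,A,B,F)$ generates the
descendants of a node with label $a$, and they must supply that node with its
witnesses for $J$. The sets $A$, $B$ and $F$ are meant to be the label sets of
its ancestors, its descendants, and the nodes incomparable with it. All
variables are local, and nothing is returned.

\medskip
\noindent
\begin{minipage}{\linewidth}
\hrule
\smallskip
\begin{tabbing}
0\quad\=\qquad\=\qquad\=\kill
$\grow(a,J,A,B,F)$:\\
1\> $L:=\varepsilon$; {\bf guess} a triple $R$ with $\overline R=B$\\
2\> {\bf check} that $\kw{child}(R_1\cup R_2)\cup\kw{desc}(R_3)$ supports
    $(a,J)$\\
3\> {\bf while} $R\neq\varepsilon$:\\
4\>\> {\bf guess} $K\subseteq I$ and $b,C,R'$ with $R=(b,C)\cdot R'$; \ $R:=R'$\\
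5\>\> {\bf check} that $(b,I\setminus K)$ is supported by\\
 \>\>\> $\kw{self}(\{b\})\cup\kw{parent}(\{a\})\cup\kw{anc}(A)
        \cup\kw{other}(F\cup L_3\cup R_3)$\\
 \>\>\> ${}\cup\kw{prev}(L_1)\cup\kw{left}(L_2)\cup\kw{next}(R_1)
        \cup\kw{right}(R_2)$\\
6\>\> $\grow(b,\,K,\,A\cup\{a\},\,C,\,F\cup\overline L\cup\overline R)$\\
7\>\> $L:=(b,C)\cdot L$\\[4pt]
Main program:\\
 \> {\bf guess} $a,J,B$; {\bf check} that $\kw{self}(\{a\})$ supports
    $(a,I\setminus J)$; $\grow(a,J,\emptyset,B,\emptyset)$
\end{tabbing}
\smallskip
\hrule
\end{minipage}
\medskip

A run is \emph{successful} if it reaches the end of the main program, with
every guess possible and every check passed. Its calls form a tree, the
\emph{call tree}, in which siblings are ordered by time and each call is
labelled by its first argument. The theorem rests on two lemmas.

\begin{lemma} \label{lem:correct}
The call trees of successful runs are exactly the models of $\varphi$.
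\end{lemma}

\begin{proof}
Ignore the checks for the moment, and consider any run that reaches the end.
Let $v$ be a node of its call tree, with children $v_1,\dots,v_k$. We claim
that in the call $v$:
\begin{compactenum}[(i)]
\item in line 2, $R$ is the summary of $(v_1,\dots,v_k)$; in lines 5 and 6 of
the $j$th iteration, $L$ is the summary of $(v_{j-1},\dots,v_1)$ and $R$ that of
$(v_{j+1},\dots,v_k)$;
\item $B$ is the label set of the descendants of $v$;
\item $A$ is the label set of the ancestors of $v$, and $F$ that of the nodes
incomparable with $v$.
\end{compactenum}
We prove (i) and (ii) from the leaves upwards. In the $j$th iteration, $b$ is
the label of $v_j$, and $C$ is the label set of its descendants, by (ii) for
$v_j$. As $L$ starts at $\varepsilon$, line 7 gives the claim about $L$. As $R$
ends at $\varepsilon$, line 4, read from the last iteration to the first, gives
the claims about $R$. Line 1 then gives (ii). Claim (iii) holds at the root, and
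line 6 passes it from $v$ to $v_j$: the only new ancestor is $v$, and the new
incomparable nodes are the siblings of $v_j$ and their descendants.

By (i) and (iii), the view in line 2 is the inner view of $v$, and the view in
line 5 is the outer view of $v_j$. Here we use that the nodes in position
$\kw{other}$ from $v_j$ are those incomparable with $v$, together with the
descendants of the siblings of $v_j$. The main program tests the outer view of
the root. So the checks all pass iff the second arguments of the calls witness
$(\ast)$.

Hence the call tree of a successful run is a model. Conversely, given a model,
traverse it depth first, guessing its labels, the sets provided by $(\ast)$, and
the values prescribed by (i) and (ii). These guesses are legal, and by the
previous paragraph the checks pass. \qed
\end{proof}

\begin{lemma} \label{lem:stack}
In a successful run with the fewest calls, the stack never holds more than
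$D=(3N+1)\,N\,2^{|I|}$ calls.
\end{lemma}

\begin{proof}
If a call were nested inside another with the same arguments, we could execute
the outer call in the way the inner one was executed, and obtain a successful
run with fewer calls. So the argument tuples on the stack are distinct. From
caller to callee, $A$ and $F$ can only grow and $B$ can only shrink, by (ii) and
(iii). Thus $(A,B,F)$ takes at most $3N+1$ values on the stack, while $(a,J)$
takes at most $N2^{|I|}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Put the sentence into the form (\ref{eq:scott}) and run the algorithm, rejecting
if the stack exceeds $D$ calls. By the two lemmas, some run accepts iff the
sentence has a model. A call stores $O(N+|I|)$ bits, however often its loop is
repeated, and a check takes space polynomial in $N$ and $|\varphi|$. So the
algorithm works in nondeterministic exponential space, and Savitch's theorem
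applies. \qed
\end{proof}

\myparagraph{Lower bound}

\begin{theorem} \label{thm:lower}
Over finite trees whose nodes may carry several predicates, satisfiability is
$\expspace$-hard already for equality-free sentences of $\fotwo[\ancof]$.
\end{theorem}

\begin{proof}
Take an alternating machine, as in Section~\ref{sec:prelim}, for a language in
$\expspace$. Given an input, we build in polynomial time a machine $M$ that
starts on cell $0$ of a blank two-way infinite tape, writes the input, and then
runs the given machine. We also compute, in binary, a bound $T\ge2$ on the
number of steps of every computation of $M$. We adopt the usual conventions.
Every transition moves the head one cell, and exactly one transition,
$\delta_0$, applies initially. A configuration with a universal (existential)
state is accepting if every (some) applicable transition leads to an accepting
configuration. This covers halting configurations too.

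\emph{Computations as words.}
A \emph{letter} is a tape symbol or a transition of $M$. We describe a step by
writing the transition taken in the scanned cell, and the tape symbols in the
other cells. The triple $\tau$ of letters in cells $p-1,p,p+1$ determines the
symbol in cell $p$ after the step, whether the head is then at $p$, and if so
in which state. If the head is not at $p$, let $\opt(\tau)$ consist of that
symbol alone. Otherwise let it consist of the transitions applicable to that
state and symbol, and call $\tau$ \emph{universal} if the state is universal.
Triples containing several transitions will not arise; for them put
$\opt(\tau)=\emptyset$.

Let $m=4T$. The \emph{window} of a word $s_0\dots s_i$ is the triple
$(s_{i-m},s_{i-m+1},s_{i-m+2})$, where letters with negative index are blank.
The \emph{extensions} of a word with window $\tau$ are obtained by appending one
letter of $\opt(\tau)$. A \emph{play} is a word obtained from $\delta_0$ by zero
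or more extensions.

Read $s_{rm+p}$, for $-2T\le p<2T$, as the letter of cell $p$ at time $r$. Row
$0$ then describes the first step, and every later letter is chosen according to
cells $p-1,p,p+1$ of the preceding row. At the ends of a row the window wraps
around. This does no harm, because the head stays in $[-T,T]$, so the cell read
and the cell intended are both blank. Plays therefore spell out computations
row by row, and have at most $(T+1)m$ letters. A play has a unique extension
unless the next cell is the scanned one, where its extensions correspond to the
applicable transitions. Call a play \emph{winning} if its window is universal
and all its extensions are winning, or its window is not universal and some
extension is winning. This repeats the definition of acceptance, so $M$ accepts
iff the play $\delta_0$ is winning.

\emph{The sentence.}
We use a unary predicate for each letter. A further $\ell$ predicates, with
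$\ell$ least such that $2^\ell>(T+1)m$, give each node $x$ a binary address
$\#x$. For a constant $k$, the conditions $\#x<k$ and $\#y=\#x+k$ are
quantifier-free formulas of polynomial size. (A bit receives a carry iff both
summands have a $1$ at some lower bit, and at each bit in between at least one of
them has a $1$.) For a letter $\alpha$, put
\begin{align*}
\kw{ext}_\alpha(x) &= \exists y\,\bigl(\ancof(x,y)\wedge \#y=\#x+1\wedge
  \alpha(y)\bigr),\\
\kw{back}_{k,\alpha}(x) &= \exists y\,\bigl(\ancof(y,x)\wedge \#x=\#y+k\wedge
  \alpha(y)\bigr),
\end{align*}
and add the disjunct $\#x<k$ to the second formula when $\alpha$ is the blank.
Let $\kw{move}_\tau(x)$ be the conjunction of the formulas
$\kw{ext}_\sigma(x)$ for $\sigma\in\opt(\tau)$ if $\tau$ is universal, and their
disjunction otherwise. The sentence $\varphi_M$ is the conjunction of
$\exists x\,(\#x=0\wedge\delta_0(x))$ and, for every triple
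$\tau=(\alpha,\beta,\gamma)$,
\begin{equation} \label{eq:axiom}
\forall x\,\bigl(\kw{back}_{m,\alpha}(x)\wedge\kw{back}_{m-1,\beta}(x)\wedge
\kw{back}_{m-2,\gamma}(x)\;\to\;\kw{move}_\tau(x)\bigr).
\end{equation}
It can be computed in polynomial time.

\emph{Correctness.}
Suppose that $M$ accepts. The plays all of whose nonempty prefixes are winning
form a finite tree under the prefix order. Give the node $s_0\dots s_i$ the
address $i$ and the single letter $s_i$. It satisfies the premise of
(\ref{eq:axiom}) only when $\tau$ is its window, and then it satisfies the
conclusion because it is winning. The root satisfies the initial condition, so
the tree is a model.

Conversely, take any model of $\varphi_M$. Call a play $s_0\dots s_i$
\emph{realized} if there are nodes $v_0,\dots,v_i$, each an ancestor of the
next, such that $v_j$ has address $j$ and satisfies $s_j$. The play $\delta_0$
is realized. If a realized play has window $\tau$, then by transitivity of
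$\ancof$ its last node satisfies the premise of (\ref{eq:axiom}) for $\tau$, and
hence $\kw{move}_\tau$. So all its extensions are realized if $\tau$ is
universal, and at least one is otherwise. By downward induction on length, every
realized play is winning. Thus $M$ accepts. \qed
\end{proof}

\section{Small models and satisfiability with a schema} \label{sec:schema}

The exponential bounds on depth and outdegree, which the earlier proofs
establish first, can be read off from the same minimal run.

\begin{corollary} \label{cor:small}
An $\fotwo$ sentence $\psi$ that holds in some finite ordered tree holds in one
whose depth and outdegree are at most $2^{\mathrm{poly}(|\psi|)}$.
\end{corollary}

\begin{proof}
Pass to the normal form and take the call tree of a successful run with the
fewest calls. Lemma~\ref{lem:stack} bounds its depth. Within one call, the pair
$(L,R)$ never repeats at line 3, since otherwise the iterations in between could
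be omitted. During the loop $L_2$ and $L_3$ can only grow, $R_2$ and $R_3$ can
only shrink, and $L_1$ and $R_1$ have at most one element each. So there are at
most $(4N+1)(N+1)^2$ iterations. \qed
\end{proof}

Two restricted classes of trees are also considered in \cite{BBLW}. Under the
\emph{unary alphabet restriction} (UAR), each node satisfies exactly one
predicate of a given alphabet. A \emph{ranked schema} is a bottom-up tree
automaton that runs on UAR trees of bounded outdegree, given by its list of
transitions and its accepting states. The alphabet or schema is part of the
input. Both variants follow from the above by routine encodings, which are given
in the appendix.

\begin{corollary} \label{cor:schema}
Satisfiability of $\fotwo$ over finite UAR trees, and with respect to a ranked
schema, is $\expspace$-complete, and is hard already for
$\fotwo[\ancof,\immleftsib]$. A positive instance of size $n$ has a model of
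depth and outdegree at most $2^{\mathrm{poly}(n)}$.
\end{corollary}

\section{Conclusions} \label{sec:conc}

Membership in $\expspace$ for $\fotwo$ on finite trees follows from one
invariant of a depth-first traversal and the monotonicity of three sets.
Hardness follows from a sentence that only asks for the next letter of a play.
The completeness results proved here are collected below.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\fotwo$ & $\fotwo[\ancof,\immleftsib]$ & $\fotwo[\ancof]$\\
\hline
All finite trees & $\expspace$ & $\expspace$ & $\expspace$\\
UAR or ranked schema & $\expspace$ & $\expspace$ & ---\\
\hline
\end{tabular}
\end{center}

The case left blank, and the logics without $\ancof$, are the subject of
separate $\nexptime$ results in \cite{BBLW}, which we have not reproved.

\section*{Proof of Corollary~\ref{cor:schema}}

\myparagraph{Upper bounds}
We express each restriction by an $\fotwo$ sentence of polynomial size, possibly
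with new unary predicates. We conjoin it with the input sentence, apply
Theorem~\ref{thm:upper} and Corollary~\ref{cor:small}, and forget the new
predicates.

For the UAR, say that every node satisfies exactly one predicate of the
alphabet. For a schema, define ``$x$ has exactly $j-1$ left siblings'' by
\[
c_1(x)=\neg\exists y\,\immleftsib(y,x), \qquad
c_{j+1}(x)=\exists y\,\bigl(\immleftsib(y,x)\wedge c_j(y)\bigr),
\]
where $c_j(y)$ is $c_j(x)$ with the variables exchanged. Take a new predicate
$Q_\delta$ for each transition $\delta=(q_1,\dots,q_r,P,q)$, which sends child
states $q_1,\dots,q_r$ and the letter $P$ to the target state $q$. In addition
to the UAR, require that:
\begin{compactitem}
\item every node satisfies exactly one $Q_\delta$, and at the root the target of
$\delta$ is accepting;
\item a node satisfying $Q_\delta$, with $\delta$ as above, satisfies $P$, has no
child satisfying $c_{r+1}$, and has for each $j\le r$ a child satisfying $c_j$
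and some $Q_{\delta'}$ with target $q_j$.
\end{compactitem}
These conditions say precisely that the new predicates describe an accepting run
of the schema.

\myparagraph{Lower bounds}
Add two predicates $\kw{Main}$ and $\kw{Pad}$ to those of $\varphi_M$.
Relativize the quantifiers of $\varphi_M$ to $\kw{Main}$, and then replace each
original unary atom $P(x)$ by
\[
\exists y\,\bigl(\immleftsib(y,x)\wedge\exists x\,(\ancof(y,x)\wedge P(x))\bigr),
\]
and symmetrically for $P(y)$. Call the result $\varphi'_M$.

A model of $\varphi'_M$ induces on its $\kw{Main}$ nodes a structure that
satisfies $\varphi_M$ and in which $\ancof$ is transitive. This is all that the
last paragraph of the proof of Theorem~\ref{thm:lower} uses, so $M$ accepts.

Conversely, if $M$ accepts, take a tree model of $\varphi_M$ and replace each
node $v$ by a $\kw{Pad}$ node with two children. The left child is a $\kw{Pad}$
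node, below which a path lists the predicates of $v$, one per node. The right
child is a $\kw{Main}$ node, below which the replacements of the children of $v$
are attached through a binary tree of $\kw{Pad}$ nodes. The ancestor relation on
$\kw{Main}$ nodes is that of the original tree, so the new tree satisfies
$\varphi'_M$. It is a UAR tree of outdegree at most two. Since a one-state schema
accepts all such trees, hardness follows for both problems. \qed

\end{document}
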